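# Row Sampling with Online Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Every $n\times d$ matrix has a spectral approximation consisting of $O(d/\epsilon^2)$ reweighted rows. Cohen, Musco and Pachocki showed that choosing these rows online, as they arrive, costs an additional logarithmic factor.

We ask what happens when the *columns* arrive instead. After each column, the rows selected so far must support a spectral approximation of the current matrix, and no selection can be undone. Leverage score sampling does this with $O(d\log d/\epsilon^2)$ rows. We show that $O(\min\{d/\epsilon^2,d^2\})$ rows suffice in expectation, which matches the offline optimum at every accuracy. Deterministic algorithms need $\Theta(d)$ times as many.

Our optimal strategy is inefficient in general. A simple polynomial time method, which samples rows from a certificate of infeasibility, comes within a factor $O(\log^2(1/\epsilon))$. For $\epsilon=0$ it is optimal and gives an online Carathéodory theorem: positive quadrature rules can be extended to new functions by adding $O(1)$ nodes per function on average.

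## 1 Introduction

### 1.1 Background

Nonnegative weights $w_1,\dots,w_n$ on the rows of $A\in\mathbb R^{n\times d}$ form an *$\epsilon$-approximation* of $A$ if
$$(1-\epsilon)\|Ax\|_2^2\le\sum_i w_i(Ax)_i^2\le(1+\epsilon)\|Ax\|_2^2\qquad\text{for all }x.$$
The goal is to use few nonzero weights. Independent sampling by leverage scores uses $O(d\log d/\epsilon^2)$ [SS11]. The barrier method uses $O(d/\epsilon^2)$ [BSS12]. Carathéodory's theorem gives $\epsilon=0$ with $d(d+1)/2$.

Selecting a row can carry a cost that is never refunded. In least squares approximation, rows are sample points, columns are basis functions, and selecting a row means running an experiment. Changing the weight of a selected row is free.

### 1.2 Online Rows and Online Columns

Cohen, Musco and Pachocki [CMP16] introduced the model in which rows arrive one at a time and are kept or dropped for good. With an additive error $\delta I$ allowed, their Online-BSS algorithm keeps $O(d\log(\epsilon\|A\|_2^2/\delta)/\epsilon^2)$ rows. They show that the logarithm is necessary. Their simpler leverage score algorithm is now known to tolerate adaptively chosen rows as well [GKP+26].

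A matrix can also grow in the other direction. A regression model gains a feature, or a cluster of a contracted graph is split in two. Each of these appends a column, and one would like to keep using the rows already paid for.

If all columns are known in advance, it suffices to apply [BSS12] to the first $1,2,4,\dots$ of them. For unknown columns, the best bound that we know is due to Arras, Bachmayr and Cohen [ABC19] and Migliorati [Mig19]; see also the survey [Adc24]. They recycle leverage score samples and use $O(d\log d)$ rows at constant accuracy. The same argument gives $O(d\log d/\epsilon^2)$ in general.

Independent sampling cannot avoid this logarithm, by the coupon collector bound. The barrier method avoids it offline, but rerunning it after every column may select $\Theta(d^2/\epsilon^2)$ rows in total. So does being online cost a logarithm for columns, as it does for rows?

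### 1.3 Our Results

For randomized algorithms it costs only a constant factor. For $0\le\epsilon\le1/2$, the optimal worst case numbers of rows are as follows.

| Setting | Rows selected |
|---|---|
| Offline (known) | $\Theta(\min\{d/\epsilon^2,d^2\})$ |
| Online columns, randomized, in expectation | $\Theta(\min\{d/\epsilon^2,d^2\})$ |
| Online columns, deterministic or against an adaptive adversary | $\Theta(d\cdot\min\{d/\epsilon^2,d^2\})$ |

Our algorithms always output a valid approximation and do not need to know $d$. The bounds do not involve $n$ or a condition number. In polynomial time we attain the randomized bound when $\epsilon$ is constant or $\epsilon\le1/\sqrt d$, and we lose $O(\log^2(1/\epsilon))$ in between.

The main idea is that an algorithm for online *rows* helps with online *columns*, even though we cannot run it. Online-BSS needs entire rows, including entries that we have not yet seen. However, it treats each row with a fresh, unbiased coin. We can therefore couple it to an actual algorithm and average its output over everything that the actual algorithm has not observed. The average is still a spectral approximation, and it shows where the missing rows are.

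## 2 Overview

The number of rows $n$ is fixed. At time $k$ the algorithm receives column $k$ of $A$. It outputs a set $S_k\supseteq S_{k-1}$ and an $\epsilon$-approximation of the first $k$ columns supported on $S_k$. In the randomized upper bounds, $A$ is fixed independently of the algorithm's coins.

Weights may change over time. This is necessary, since a later column $e_i$ forces $w_i\in[1-\epsilon,1+\epsilon]$.

**Theorem 2.1.** *For every $\epsilon\in[0,1/2]$ there is a randomized algorithm for online columns that is always correct and satisfies $\mathbb E|S_d|=O(\min\{d/\epsilon^2,d^2\})$ for every stream and every $d$.*

We orthonormalize the columns as they arrive, skipping dependent ones, and call the result $V$. Let $v_{i,k}$ consist of the first $k$ entries of row $i$, padded with zeros when needed. The leverage score $\tau_{i,k}=\|v_{i,k}\|_2^2$ is nondecreasing in $k$, and $\sum_i\tau_{i,k}=k$. The requirement at time $k$ becomes $\|\sum_iw_iv_{i,k}v_{i,k}^T-I\|_2\le\epsilon$.

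Write $\|\cdot\|_*$ for the trace norm and $y^+=\max(y,0)$. Duality for the distance to a convex cone gives
$$\min_{w\ge0}\Big\|\sum_{i\in S}w_iv_{i,k}v_{i,k}^T-I\Big\|_2=\max\big\{\operatorname{tr}Y:\ Y=Y^T,\ \|Y\|_*\le1,\ v_{i,k}^TYv_{i,k}\le0\ \ \forall i\in S\big\}.$$
Solving these semidefinite programs to accuracy $\epsilon/4$ yields either valid weights or a feasible $Y$ with $\operatorname{tr}Y\ge\epsilon/2$. We call such a $Y$ a *certificate*. All solvers below are taken to be deterministic. The *level* of row $i$ at time $k$ is $\lceil\log_2\tau_{i,k}\rceil$, which is initially $-\infty$.

> **Certificate-Sample$(\epsilon)$**
>
> 1. Set $L=\lceil\log_2(1/\epsilon)\rceil$, $\Lambda=512L(L+1)/\epsilon^2$ and $S=\emptyset$.
> 2. When column $k$ arrives:
>    - (a) Add each row $i$ whose level has just increased to $S$, independently with probability $\min(4\Lambda\tau_{i,k},1)$.
>    - (b) While the solver returns a certificate $Y$, add each row $i$ to $S$ independently with probability $(v_{i,k}^TYv_{i,k})^+$.
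>    - (c) Output $S$ and the solver's weights.

**Theorem 2.2.** *For $\epsilon\in(0,1/2]$, Certificate-Sample is always correct. Up to time $d$, the expected number of rows and the expected number of solver calls are both $O(d\log^2(1/\epsilon)/\epsilon^2)$.*

For $\epsilon=0$ we solve a more general problem. Vectors $f_1,f_2,\ldots\in\mathbb R^n$ arrive online. We maintain nested sets $S_k$ supporting weights $w\ge0$ with
$$\sum_iw_if_j(i)=\sum_if_j(i)\qquad\text{for all }j\le k.$$
These are nested positive quadrature rules, as studied in [BSBB20]. Applying Carathéodory's theorem at every step uses $O(k^2)$ nodes.

> **Exact-Sample**
>
> Start with $S=\emptyset$. When $f_k$ arrives:
> - (a) While some $y\in\operatorname{span}(f_1,\dots,f_k)$ has $\|y\|_1=1$, $\sum_iy_i>0$ and $y_i\le0$ on $S$, add each $i$ to $S$ independently with probability $y_i^+$.
> - (b) Output $S$ and valid weights, which now exist by Farkas' lemma.

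Finding $y$ is a linear program followed by a rescaling.

**Theorem 2.3 (Online Carathéodory theorem).** *On every fixed sequence $f_1,f_2,\dots$ and for every $m$, Exact-Sample uses $O(m)$ nodes and $O(m)$ iterations in expectation up to time $m$.*

Applying this to the entrywise products of pairs of columns of $A$ gives the following.

**Corollary 2.4.** *For online columns, $\epsilon=0$ is achievable with $O(d^2)$ rows in expectation, in expected polynomial time.*

Section 3 proves Theorems 2.2 and 2.3. Section 4 completes the proof of Theorem 2.1, and Section 5 proves the lower bounds.

## 3 Analysis of the Certificate Schemes

We compare each algorithm with a hidden sample that knows the whole input. Every iteration has a good chance of finding a new member of the hidden sample, so there cannot be many iterations. This accounting is in the spirit of Pitt's randomized vertex cover algorithm [Pit85]. Here, however, the hidden solution must share its randomness with the algorithm.

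Consider a finite ordered set of *items* $t$, with independent uniform variables $U_t\in[0,1]$. A *sequential sample* gives item $t$ a probability $p_t\in(0,1]$, which may depend on which earlier items were selected. The item is *selected* if $U_t\le p_t$. We set $\omega_t=1/p_t$ in that case and $\omega_t=0$ otherwise. Given the past, $\omega_t$ has mean $1$ and variance $1/p_t-1$.

Our first lemma is the Online-BSS analysis of [CMP16], which builds on [BSS12, LS15]. We extend it to allow oversampling and to bound higher moments.

**Lemma 3.1.** *Fix nonzero vectors $b_t$ and parameters $\alpha>0$, $\beta\in(0,1]$, $q\ge1$. Define*
$$X_t^\pm=\alpha I+\sum_{j\le t}\big(\beta\pm(\omega_j-1)\big)b_jb_j^T,\qquad \pi_t=\frac{4q}{\beta}\,b_t^T\big((X^+_{t-1})^{-1}+(X^-_{t-1})^{-1}\big)b_t.$$
*In any sequential sample with $p_t\ge\min(\pi_t,1)$, all $X_t^\pm$ are always positive definite, and*
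$$(\mathbb E\pi_t^q)^{1/q}\le\frac{8q}{\alpha\beta}\|b_t\|_2^2 .$$

**Proof.** Fix a sign and a vector $y\neq0$. We show that $X_t$ stays positive definite and that $(y^TX_t^{-1}y)^q$ is a supermartingale. Write one step as $X'=X+gbb^T$, and put $\sigma=b^TX^{-1}b$. If $p=1$, then $g=\beta$ and both claims are clear.

Otherwise $\sigma\le\beta p/(4q)$. We have $\mathbb Eg=\beta$, $\mathbb Eg^2\le1/p$ and $g\ge-1/p$. Hence $g\sigma\ge-1/(4q)$, so $X'\succ0$. By the Sherman–Morrison formula,
$$\frac{y^TX'^{-1}y}{y^TX^{-1}y}=1-\gamma+\frac{\gamma}{1+g\sigma},\qquad\text{where }\gamma=\frac{(y^TX^{-1}b)^2}{\sigma\, y^TX^{-1}y}\in[0,1].$$
By convexity it suffices to show $\mathbb E(1+g\sigma)^{-q}\le1$. Since $(1-\frac1{4q})^{q+2}\ge\frac14$, Taylor's theorem gives $(1+x)^{-q}\le1-qx+4q^2x^2$ for $x\ge-1/(4q)$. Therefore
$$\mathbb E(1+g\sigma)^{-q}\le1-q\beta\sigma+4q^2\sigma^2/p\le1.$$
The moment bound follows by taking $y=b_t$ and applying Minkowski's inequality. ∎

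Next we describe the coupling. Suppose that an algorithm repeatedly *tosses* items, and that a toss with probability $x$ *hits* the item with that probability. Its choices are determined by the history of hits. Tosses of an item that has already been hit are ignored.

We implement these tosses with the same variables $U_t$. Item $t$ has a threshold $u_t$, initially $0$. A toss replaces $u_t$ by $u_t+x(1-u_t)$, and the item is hit once $U_t\le u_t$.

Any given history confines each $U_t$ to an interval and imposes no other condition. So, conditioned on a history $\mathcal H$, the $U_t$ are independent, and $U_t$ is uniform on $(u_t,1]$ for every item not yet hit. In particular the tosses have the correct distribution.

**Lemma 3.2.** *For any sequential sample and any history $\mathcal H$:*

1. *If $t$ has never been tossed, then $\mathbb E[\omega_t\mid\mathcal H]=1$.*
2. *Suppose that $t$ has not been hit and is now tossed with probability $x$, where $p_t\ge x$ always. Then*
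$$\Pr[t\text{ is selected and is hit now}\mid\mathcal H]\ge x\,\mathbb E[\omega_t\mid\mathcal H].$$

**Proof.** Condition also on all $U_j$ with $j\ne t$. This fixes $p_t$ and leaves $U_t$ uniform on $(u_t,1]$. The item is selected with probability $\phi=(p_t-u_t)^+/(1-u_t)\le p_t$, and $\omega_t$ has mean $\phi/p_t$. Taking $u_t=0$ gives part 1.

For part 2, both events are initial segments of $(u_t,1]$. Their intersection has probability $\min(\phi,x)$, which is at least $x\phi/p_t$ because $\phi,x\le p_t$. ∎

**Proof of Theorem 2.2.** Correctness is immediate. Fix the stream and the time $d$.

The scores at which row $i$ is tossed in step (a) have distinct levels, so they sum to at most $3\tau_{i,d}$. Step (a) thus adds at most $12\Lambda d$ rows in expectation. An iteration of step (b) adds at most $\sum_iv_{i,k}^T|Y|v_{i,k}=\|Y\|_*\le1$ rows in expectation. It remains to count these iterations.

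*The hidden sample.* For each row, divide the times $k\le d$ with $\tau_{i,k}>0$ into maximal intervals of constant level. Each of the last $L$ intervals is a *regular* item. Any earlier intervals are merged into one *early* item. A toss of row $i$ at time $k$ counts as a toss of its *current* item, the one containing $k$.

For an item $t$ of row $i$ that ends at time $e_t$, let $b_t=v_{i,e_t}$. The regular items of row $i$ satisfy $\sum\|b_t\|_2^2\le3\tau_{i,d}$. Its early item satisfies $\|b_t\|_2^2\le2^{1-L}\tau_{i,d}\le2\epsilon\tau_{i,d}$.

Order all items by *decreasing* $e_t$, and apply Lemma 3.1 with
$$q=L,\qquad\alpha=\frac\epsilon8,\qquad\beta=\frac{\epsilon}{8(L+1)},\qquad p_t=\min\big(1,\max(\pi_t,\|b_t\|_2^2)\big).$$
Then $(\mathbb E\pi_t^L)^{1/L}\le\Lambda\|b_t\|_2^2$. The items with $e_t\ge k$ form a prefix of the order, with at most $L+1$ items per row. Write $i(t)$ for the row of $t$. Restricting the barriers of this prefix to the first $k$ coordinates gives
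$$\Big\|\sum_{t:\,e_t\ge k}(\omega_t-1)\,v_{i(t),k}v_{i(t),k}^T\Big\|_2\le\alpha+\beta(L+1)=\frac\epsilon4.\tag{1}$$

*Progress in one iteration.* Consider an iteration at time $k$, with history $\mathcal H$ and certificate $Y$. Take conditional expectations inside the norm in (1). Items that start after time $k$ contribute zero, by part 1 of Lemma 3.2. So if $\bar w_i\ge0$ is the conditional mean of $\omega_t$ for the current item of row $i$, then $\|\sum_i\bar w_iv_{i,k}v_{i,k}^T-I\|_2\le\epsilon/4$. With $y_i=v_{i,k}^TYv_{i,k}$, this implies
$$\sum_i\bar w_iy_i^+\ge\sum_i\bar w_iy_i\ge\operatorname{tr}Y-\frac\epsilon4\ge\frac\epsilon4.$$
If $y_i>0$ then $i\notin S$, so its current item $t$ has not been hit. Moreover $y_i\le\tau_{i,k}\le\|b_t\|_2^2\le p_t$. By part 2 of Lemma 3.2, the iteration hits at least $\epsilon/4$ new selected items in expectation.

*Total progress.* The expected number of selected early items is at most $(\Lambda+1)\cdot2\epsilon d\le4\epsilon\Lambda d$.

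A regular item is first tossed in step (a), with probability at least $\min(2\Lambda\|b_t\|_2^2,1)$. If it is selected, it can survive that toss only when $\pi_t>2\Lambda\|b_t\|_2^2$. The probability that it is selected and survives is thus at most
$$\mathbb E\big[\pi_t\mathbf 1(\pi_t>2\Lambda\|b_t\|_2^2)\big]\le\frac{\mathbb E\pi_t^L}{(2\Lambda\|b_t\|_2^2)^{L-1}}\le2\epsilon\Lambda\|b_t\|_2^2 .$$
These bounds sum to at most $6\epsilon\Lambda d$.

Altogether step (b) hits at most $10\epsilon\Lambda d$ selected items in expectation. Hence
$$\frac\epsilon4\sum_{j\ge1}\Pr[\text{a }j\text{th iteration occurs}]\le10\epsilon\Lambda d,$$
and the expected number of iterations is at most $40\Lambda d$. ∎

For Exact-Sample we need a hidden sample in the $\ell_1$ geometry. We replace the two matrix barriers by two volumes. The first follows the use of zonotope volumes by Reis and Rothvoss [RR26]. The second is a polar volume, whose logarithm is the universal barrier of [NN94]. We will use the following standard fact.

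**Lemma 3.3 (Borell [Bor74]; see [BGVV14, Section 2.4]).** *Let $Z$ be a linear function of a log-concave random vector, with $\lambda=\mathbb E|Z|>0$. Then $(\mathbb E|Z|^j)^{1/j}\le Cj\lambda$ for all $j\ge1$, where $C$ is absolute. In particular, by expanding the exponential, there is an absolute constant $B$ with*
$$\mathbb E\big[Z^2e^{|Z|/(B\lambda)}\big]\le B\lambda^2.$$

**Lemma 3.4.** *Let $E\subseteq\mathbb R^n$ be a subspace of dimension $D\ge1$, and let $s_i=\max\{|y_i|:y\in E,\ \|y\|_1=1\}$. There is a sequential sample of the coordinates with $s_i>0$ such that $p_i\ge s_i$, $\mathbb E\sum_ip_i=O(D)$, and always*
$$\sum_i\omega_iy_i^+\ge\tfrac14\|y\|_1\qquad\text{for all }y\in E\text{ with }\textstyle\sum_iy_i\ge0.$$

**Proof.** Discard the coordinates with $s_i=0$. Parametrize $E$ by $y_i=\langle b_i,x\rangle$ for $x\in\mathbb R^D$, and put $\alpha=1/8$. If $y^1,\dots,y^D$ is an Auerbach basis of $(E,\|\cdot\|_1)$, then $s_i\le\sum_j|y^j_i|$. Thus $\sum_is_i\le D$.

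We maintain a symmetric convex body $K_t$, starting from the zonotope $K_0=\alpha\sum_i[-b_i,b_i]$. With $g_t=\omega_t-1+\alpha$, set
$$K_t=\begin{cases}K_{t-1}+g_t[-b_t,b_t]&\text{if }g_t\ge0,\\ (K_{t-1}+g_tb_t)\cap(K_{t-1}-g_tb_t)&\text{if }g_t<0.\end{cases}$$
We also maintain a convex, positively homogeneous function and an integral:
$$h_t(x)=\alpha\|y\|_1+\sum_{j\le t}\big(\alpha|y_j|+(\omega_j-1)y_j\big),\qquad J_t=\int e^{-h_t(x)}dx.$$
Let $\nu$ be the log-concave probability measure with density $e^{-h_{t-1}}/J_{t-1}$, and define
$$\sigma_t=\frac{2\|b_t\|_2\operatorname{vol}_{D-1}(\operatorname{proj}_{b_t^\perp}K_{t-1})}{\operatorname{vol}K_{t-1}},\qquad\lambda_t=\mathbb E_\nu|y_t|,$$
$$p_t=\min\big(1,\max(s_t,\ 2\sigma_t/\alpha,\ 2B\lambda_t/\alpha)\big).$$
The estimates below show inductively that $\operatorname{vol}K_t>0$ and $J_t<\infty$, so these quantities are well defined.

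*The first volume.* Every chord of $K_{t-1}$ parallel to $b_t$ changes its length from $\ell$ to $(\ell+2g_t\|b_t\|_2)^+$. Hence
$$\operatorname{vol}K_t\ge(1+g_t\sigma_t)\operatorname{vol}K_{t-1}.$$
If $p_t=1$, this factor is $1+\alpha\sigma_t$. If $p_t<1$, then $g_t\sigma_t\ge-1/2$. Using $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we get, given the past,
$$\mathbb E\log(1+g_t\sigma_t)\ge\alpha\sigma_t-\sigma_t^2/p_t\ge\alpha\sigma_t/2.$$
In both cases $\log\operatorname{vol}K_t$ grows by $\Omega(\min(\sigma_t,1))$ in expectation.

The support function of $K_t$ is at most that of $K_{t-1}$ plus $g_t|y_t|$. For $g_t<0$ this holds because $K_t+|g_t|[-b_t,b_t]\subseteq K_{t-1}$. Since $0\in K_n$, we obtain
$$\sum_i\omega_i|y_i|\ge(1-2\alpha)\|y\|_1.\tag{2}$$
The same comparison gives $K_n\subseteq\sum_i(\alpha+\omega_i)[-b_i,b_i]$. This zonotope has volume
$$2^D\sum_{|T|=D}|\det(b_i)_{i\in T}|\prod_{i\in T}(\alpha+\omega_i),$$
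and each product has mean $(1+\alpha)^D$ by successive conditioning. So $\mathbb E\operatorname{vol}K_n\le9^D\operatorname{vol}K_0$. Jensen's inequality now gives $\mathbb E\sum_t\min(\sigma_t,1)=O(D)$.

*The second volume.* We have
$$J_t/J_{t-1}=\mathbb E_\nu\exp\big(-\alpha|y_t|-(\omega_t-1)y_t\big).$$
Suppose that $p_t<1$. Then $\alpha+|\omega_t-1|\le2/p_t\le1/(B\lambda_t)$, so the ratio is finite by Lemma 3.3. Also $\mathbb E(\alpha+|\omega_t-1|)^2\le2/p_t$. From $e^{-u}\le1-u+\frac12u^2e^{|u|}$ we get, given the past,
$$\mathbb E[J_t/J_{t-1}]\le1-\alpha\lambda_t+B\lambda_t^2/p_t\le1-\alpha\lambda_t/2.$$
Suppose instead that $p_t=1$. The Paley–Zygmund inequality gives $\nu(|y_t|\ge\lambda_t/2)\ge1/(4B)$, so the ratio is at most $1-(1-e^{-\alpha\lambda_t/2})/(4B)$. In both cases $\log J_t$ falls by $\Omega(\min(\lambda_t,1))$ in expectation.

Pairing $x$ with $-x$ shows that $J_n\ge\int e^{-2\alpha\|y\|_1}dx=2^{-D}J_0$. Thus $\mathbb E\sum_t\min(\lambda_t,1)=O(D)$, which completes the proof that $\mathbb E\sum_tp_t=O(D)$.

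Finally $h_n\ge0$, since otherwise $h_n$ would be negative on an open cone and $J_n$ would be infinite. That is,
$$\sum_i\omega_iy_i\ge\sum_iy_i-2\alpha\|y\|_1.\tag{3}$$
Averaging (2) and (3) gives the claim. ∎

**Proof of Theorem 2.3.** Couple the algorithm to the sample of Lemma 3.4 for $E=\operatorname{span}(f_1,\dots,f_m)$, with one item per coordinate. In an iteration with vector $y$, every coordinate with $y_i>0$ has not been hit and satisfies $y_i\le s_i\le p_i$. By Lemma 3.2, the expected number of new selected coordinates that are hit is at least
$$\sum_iy_i^+\,\mathbb E[\omega_i\mid\mathcal H]\ge\tfrac14.$$
So the expected number of iterations is at most $4\,\mathbb E\sum_ip_i=O(m)$. Each iteration adds at most one node in expectation. ∎

## 4 Asymptotically Optimal Row Count

We now remove the factor $\log^2(1/\epsilon)$. By the minimax theorem, it is enough to handle a known distribution over inputs. The algorithm can then compute the conditional mean of the hidden sample. Part of this mean lies on a few rows, which we select. We will show that the rest splits into two easier problems of the same kind.

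Fix $n$ and $d$. An *instance* consists of:

- a finite probability space with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_d$;
- a random $n\times d$ matrix $V$ with $\|V\|_2\le1$, whose $k$th column is $\mathcal F_k$-measurable;
- a *demand* $r$, meaning a nonnegative supermartingale $(r_{i,k})_{k\le d}$ for each row $i$.

Define $v_{i,k}$ and $\tau_{i,k}$ as before. The *mass* of the demand is $\mu(r)=\mathbb E\sum_{i,k}r_{i,k}V_{ik}^2$.

A *solution with error $\alpha$* consists of nested sets $S_k$ and weights $w_{i,k}\ge0$ supported on $S_k$. These must be determined by $\mathcal F_k$ and an independent seed taking finitely many values, and must always satisfy
$$\Big\|\sum_i(w_{i,k}-r_{i,k})v_{i,k}v_{i,k}^T\Big\|_2\le\alpha\qquad\text{for all }k.$$
The *cost* of the solution is $\mathbb E|S_d|$.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $\theta,\alpha>0$, every instance with $r\le\theta$ has a solution with error $\alpha$ and cost at most $C\theta\mu(r)/\alpha^2$.*

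Call $C$ *admissible* if this statement holds with $C$ for our fixed $n$ and $d$. We start from a large admissible value and improve it repeatedly.

Put $r_{i,d+1}=0$, and define
$$\Delta_{i,k}=r_{i,k}-\mathbb E[r_{i,k+1}\mid\mathcal F_k]\ge0,\qquad H_{i,k}=\sum_{j\le k}\Delta_{i,j}\tau_{i,j}.$$
Telescoping, and then exchanging the order of summation, gives
$$r_{i,k}=\mathbb E\Big[\sum_{j\ge k}\Delta_{i,j}\,\Big|\,\mathcal F_k\Big],\qquad\mu:=\mu(r)=\mathbb E\sum_iH_{i,d}.\tag{4}$$
If $\theta\le\alpha$, the empty solution works. So in the next two proofs we assume $\theta>\alpha$.

**Lemma 4.2.** *The value $n$ is admissible.*

**Proof.** Select nothing until $\sum_ir_{i,k}\tau_{i,k}>\alpha$. From then on, select all rows and use $w=r$. By (4) and the monotonicity of $\tau$, this sum is at most the martingale $\mathbb E[\sum_iH_{i,d}\mid\mathcal F_k]$. Doob's maximal inequality bounds the cost by $n\mu/\alpha\le n\theta\mu/\alpha^2$. ∎

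**Lemma 4.3.** *If $C$ is admissible, then so is $2^{26}+C/2$.*

**Proof.** Set
$$\eta=\frac1{64},\qquad\alpha_0=\frac\alpha4,\qquad\beta=\frac{\alpha_0}\theta\le1,\qquad\rho=\frac{8\theta}{\eta\alpha_0^2}.$$

*Slots.* For each row $i$, cut $[0,\max H_{i,d}]$ into finitely many intervals, called *slots*, where the maximum is over all outcomes. Cut at every value that any $H_{i,k}$ takes in any outcome. Then cut further, so that each slot $s$ has length $\ell_s\le1/\rho$. The slots are not random.

In a given outcome, a slot $s$ of row $i$ is *used* if it lies in $[0,H_{i,d}]$. It then lies in $[H_{i,e_s-1},H_{i,e_s}]$ for a unique $e_s$, and we define
$$z_{s,k}=\frac{\ell_s}{\tau_{i,e_s}}\mathbf 1(k\le e_s),\qquad b_s=\sqrt{\frac{\ell_s}{\tau_{i,e_s}}}\;v_{i,e_s}.$$
Note that $\|b_s\|_2^2=\ell_s$. For unused slots let $z_{s,k}=0$.

Let $R_{i,k}$ be the sum of $z_{s,k}$ over the slots of row $i$. Then $R_{i,k}\le\sum_{j\ge k}\Delta_{i,j}$, with equality whenever $v_{i,k}\ne0$. By (4),
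$$\mathbb E[R_{i,k}\mid\mathcal F_k]\le r_{i,k}\le\theta,\tag{5}$$
and the first inequality is an equality whenever $v_{i,k}\ne0$. We also have the usual energy estimate
$$\mathbb E[R_{i,k}^2\mid\mathcal F_k]\le2\sum_{j\ge k}\mathbb E\Big[\Delta_{i,j}\sum_{l\ge j}\Delta_{i,l}\,\Big|\,\mathcal F_k\Big]=2\sum_{j\ge k}\mathbb E[\Delta_{i,j}r_{i,j}\mid\mathcal F_k]\le2\theta^2.\tag{6}$$

*The rows that we select.* Give each slot an independent coin $\xi_s\in\{0,1\}$ with mean $\rho\ell_s$. A slot is *open* at time $k$ if
$$\Pr[s\text{ is used}\mid\mathcal F_j]>\eta^2/2\qquad\text{for some }j\le k,$$
and *closed* otherwise. Select a row as soon as it has an open slot with $\xi_s=1$. By Doob's inequality and (4), the expected number of rows selected is at most
$$\sum_s\rho\ell_s\cdot\frac2{\eta^2}\Pr[s\text{ is used}]=\frac{2\rho\mu}{\eta^2}=2^{26}\,\frac{\theta\mu}{\alpha^2}.\tag{7}$$

Let $\mathcal G_k$ be generated by $\mathcal F_k$ and the coins of the slots that are open at time $k$. This is a filtration. For random variables on the original space, conditioning on $\mathcal G_k$ is the same as conditioning on $\mathcal F_k$.

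*The hidden sample.* For each outcome of the instance, order the used slots by decreasing $e_s$. Apply Lemma 3.1 to the vectors $b_s$, with parameters $\alpha_0$, $\beta$ and $q=1$, choosing the probabilities as follows.

- If $\pi_s\le\rho\ell_s$, take $p_s=\rho\ell_s$ and $\omega_s=\xi_s/p_s$.
- Otherwise call $s$ *deferred*, and take $p_s=\omega_s=1$.

Whether $s$ is deferred does not depend on $\xi_s$. Given the outcome, Markov's inequality shows that a used slot is deferred with probability at most $8/(\alpha_0\beta\rho)=\eta$.

Write $i(s)$ for the row of $s$. Take the barriers of the prefix $\{s:e_s\ge k\}$ and restrict them to the first $k$ coordinates. This gives
$$\pm\sum_{s\text{ used}}(\omega_s-1)z_{s,k}\,v_{i(s),k}v_{i(s),k}^T\preceq\alpha_0I+\beta\sum_iR_{i,k}v_{i,k}v_{i,k}^T.\tag{8}$$

*Averaging.* With sums over the used slots of row $i$, define
$$w_{i,k}=\mathbb E\Big[\sum_{\substack{s\text{ open at }k\\ \text{not deferred}}}\omega_sz_{s,k}\,\Big|\,\mathcal G_k\Big],$$
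$$r'_{i,k}=\mathbb E\Big[\sum_{s\text{ deferred}}z_{s,k}\,\Big|\,\mathcal G_k\Big],\qquad r''_{i,k}=\mathbb E\Big[\sum_{\substack{s\text{ closed at }k\\ \text{not deferred}}}z_{s,k}\,\Big|\,\mathcal G_k\Big].$$
The weight $w_{i,k}$ vanishes unless row $i$ has been selected, because the open coins are $\mathcal G_k$-measurable.

On the event that $s$ is closed at time $k$, its coin keeps its original distribution given $\mathcal G_k$, the outcome and all other coins. So inserting the factors $\omega_s$ would not change $r''_{i,k}$. It follows that
$$\mathbb E\Big[\sum_{s}\omega_sz_{s,k}\,\Big|\,\mathcal G_k\Big]=w_{i,k}+r'_{i,k}+r''_{i,k}.$$
Taking conditional expectations in (8), and using (5) and $\|V\|_2\le1$, we obtain
$$\Big\|\sum_i(w_{i,k}+r'_{i,k}+r''_{i,k}-r_{i,k})v_{i,k}v_{i,k}^T\Big\|_2\le\alpha_0+\beta\theta=\frac\alpha2.\tag{9}$$

*The two remainders.* Both $r'$ and $r''$ are conditional expectations of nonnegative sums that are nonincreasing in $k$. They are therefore demands for the filtration $(\mathcal G_k)$. By (5), both are at most $r$.

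The first has small mass. For a used slot of row $i$ we have $\sum_kz_{s,k}V_{ik}^2=\ell_s$, and so
$$\mu(r')=\mathbb E\sum_{s\text{ deferred}}\ell_s\le\eta\mu.$$

The second is uniformly small. The used slots of a row form an initial segment. So some closed slot is used only if the leftmost closed slot is used, which has probability at most $\eta^2/2$ given $\mathcal F_k$. By the Cauchy–Schwarz inequality and (6),
$$r''_{i,k}\le\sqrt{2\theta^2\cdot\eta^2/2}=\eta\theta.$$

Since $C$ is admissible, each of $r'$ and $r''$ has a solution with error $\alpha/4$ and cost at most
$$\frac{16C\eta\theta\mu}{\alpha^2}=\frac{C\theta\mu}{4\alpha^2}.$$
Add their weights to $w$ and their sets to ours. The result is determined at time $k$ by $\mathcal F_k$, the coins and the two new seeds. By (9) it has error $\alpha$, and by (7) it has the claimed cost. ∎

**Proof of Theorem 4.1.** Start from Lemma 4.2 and apply Lemma 4.3 finitely many times. This shows that $2^{28}$ is admissible, for every $n$ and $d$. ∎

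**Proof of Theorem 2.1.** Suppose first that $d$ is known. By Corollary 2.4, it remains to achieve $O(d/\epsilon^2)$ for $\epsilon>0$.

Let $\mathcal V$ be a finite set of $n\times(d+1)$ matrices of norm at most $1$. A *strategy* assigns a set of rows to each column prefix of each member of $\mathcal V$. These sets must be nested and must support weights with error $\epsilon/8$ for the demand $r\equiv1$. There are finitely many strategies.

Given a distribution on $\mathcal V$ with full support, let $\mathcal F_k$ be generated by the first $k$ columns. The demand $r\equiv1$ has mass $\mathbb E\|V\|_F^2\le d+1$. Applying Theorem 4.1 and fixing the best seed gives a strategy of average cost $O(d/\epsilon^2)$. By continuity, every distribution on $\mathcal V$ admits such a strategy. The minimax theorem now gives a random strategy with expected cost $O(d/\epsilon^2)$ on every member of $\mathcal V$. It can be found by a finite linear program.

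To handle real inputs, let $Q$ be the orthonormalized input. Round its entries online to a fixed finite grid, obtaining $\hat Q$ with $\|Q-\hat Q\|_2\le\gamma:=\epsilon/(12n)$. Run the random strategy on
$$V=\tfrac12\big[\,\mathbf 1/\sqrt n\ \big|\ \hat Q\,\big],$$
which has norm at most $1$ and ranges over a finite set.

Let $W$ be the diagonal matrix of weights after $k$ input columns, and let $Q_k,\hat Q_k$ denote the first $k$ columns. Then $\|\hat Q_k^T(W-I)\hat Q_k\|_2\le\epsilon/2$. The constant column forces $\operatorname{tr}W\le2n$, so $\|W-I\|_2\le2n$. Therefore
$$\|Q_k^T(W-I)Q_k\|_2\le\epsilon/2+2n\gamma(2+\gamma)\le\epsilon.$$

If $d$ is unknown, use horizons $1,2,4,\dots$. When a horizon is exceeded, start the algorithm for the next one, feed it all columns so far, and keep all rows already selected. The cost of an unfinished run is bounded by padding its input with zero columns. The expected costs form a geometric series. ∎

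## 5 Matching Lower Bounds

Theorem 2.1 is optimal because its bound is needed even offline. We also show that an adversary who knows the selected rows can make all of them useless with a single column.

**Theorem 5.1.** *Let $d\ge4$ and $\epsilon\in[0,1/2]$, and put $M=\min\{d/\epsilon^2,d^2\}$.*

1. *Some matrix with $d$ columns needs $\Omega(M)$ rows in every $\epsilon$-approximation.*
2. *For some $n=O(d^6)$, an adversary who sees $S_{k-1}$ before choosing column $k$ can force $|S_d|=\Omega(dM)$ in every correct run. In particular, every deterministic algorithm selects $\Omega(dM)$ rows on some fixed stream.*

Part 2 is matched by applying [BSS12] or Carathéodory's theorem afresh after each column. Part 1 is known (see [BSS12]). We include a short proof that covers all $\epsilon$.

**Proof.** Let $G$ be the Laplacian of a weighted graph with $m$ edges that $\epsilon'$-approximates the complete graph on $h\ge2$ vertices, where $\epsilon'\le3/4$. Its $h-1$ nonzero eigenvalues lie within $\epsilon'h$ of $h$. So $T=\operatorname{tr}G\ge h(h-1)/4$.

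Bound $\operatorname{tr}G^2$ from below by applying Cauchy–Schwarz to the diagonal and off-diagonal entries separately. Bound it from above using the eigenvalues. This gives
$$\frac{T^2}h+\frac{T^2}{2m}\le\operatorname{tr}G^2\le\frac{T^2}{h-1}+(h-1)\epsilon'^2h^2.$$
Hence
$$\frac1{2m}\le\frac1{h(h-1)}+\frac{16\epsilon'^2}{h-1},\qquad\text{so}\qquad m=\Omega\big(\min\{h/\epsilon'^2,h^2\}\big).\tag{10}$$
Taking $h=d$ proves part 1.

For part 2, let $h=\lfloor d/2\rfloor$ and $N=64d^4$. The first $h$ columns form the incidence matrix of the complete graph on $h$ vertices, with every edge repeated $N$ times. For $k>h$, column $k$ is the indicator vector of $S_{k-1}$. We may assume that $|S_d|\le d^3$, since otherwise we are done.

Correctness on column $k$ alone forces
$$\sum_{i\in S_{k-1}}w_i\le(1+\epsilon)|S_{k-1}|\le2d^3.$$
So at time $k$ the old rows contribute a Laplacian of norm at most $4d^3$ on the first $h$ columns. The target Laplacian has all nonzero eigenvalues equal to $Nh$.

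The rows of $S_k\setminus S_{k-1}$ must therefore approximate it by themselves, with error $\epsilon'=\epsilon+1/(16dh)$. By (10), there are $\Omega(M)$ of them. This happens at each of $d-h\ge d/2$ steps. ∎

## 6 Future Work

The main remaining question is whether $O(d/\epsilon^2)$ rows can be achieved in polynomial time for all $\epsilon$. We do not know whether the factor $\log^2(1/\epsilon)$ in step (a) of Certificate-Sample is needed, or whether that step is needed at all.

It would also be interesting to find the optimal row count when rows and columns both arrive online, which would unite our model with that of [CMP16]. Finally, in adaptive regression the next feature depends on the selected rows only through a fitted model. Theorem 5.1 rules out arbitrary dependence, but a linear bound may survive this weaker kind.
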